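\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}

\title{Multi Timescale Stochastic Approximation without Unique Equilibria:\\ Limit Sets, Stability and Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard convergence theorem for $N$-timescale stochastic approximation requires one globally attracting equilibrium at each level. We allow several, and replace the reduced ODEs by a nested family of flows with jumps. Call a level \emph{loop-free} if, with the slower variables frozen, it has finitely many equilibria, its infinite orbits accumulate at equilibria, and no chain of orbits leaves a point and returns to it. Suppose that the $N-1$ faster levels are loop-free. We prove that the possible limit sets of bounded iterates, under arbitrary vanishing errors, are exactly the chain transitive sets of the slowest flow. If the mean field has finitely many zeros, bounded iterates converge under all such errors if and only if the slowest level is loop-free too. Neither answer depends on the choice of separated step sizes. We also give a sufficient condition for stability, and a Lyapunov test for loop-freeness. As applications, we prove almost sure convergence to a single point for two algorithms with any number of timescales. One is an unprojected, ridge-regularized hierarchical actor--critic with Gibbs policies, tabular critics and independent sampling. The other is logit actor--critic learning with player-dependent rates in any finite potential game.
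\end{abstract}

\section{Introduction}

A multi timescale stochastic approximation (SA) algorithm runs $N$ coupled recursions, each with a step size that is negligible compared with the one before it. The intention is to imitate $N$ nested loops. Borkar \cite{borkar97} justified this for $N=2$, and Leslie and Collins \cite{LC} for general $N$, in both cases for bounded iterates. Deb, Ganesh and Bhatnagar \cite{DGB} added conditions for boundedness, building on \cite{BM,LB}. Mahadevan et al.\ \cite{MCLZ} have since treated two timescales with Markov noise.

These results assume that a fast level, with the slower variables frozen, has a unique globally asymptotically stable equilibrium (g.a.s.e.). This is natural for a critic. It generally fails for an actor, whose objective is not convex. It therefore fails in settings that motivate a theory for arbitrary $N$, such as hierarchical control and multi-agent learning, where several actors move at different speeds. For instance, \cite{LC} proves convergence in partnership games with any number of players who learn at a common rate, but with two players when the rates are separated.

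For one timescale, uniqueness is not needed. Limit sets are the internally chain transitive sets of the ODE \cite{benaim96,BH}, and convergence follows from the absence of cycles between equilibria; see also \cite{FP}. For two timescales without uniqueness, the closest results we know are those of Yaji and Bhatnagar \cite{YB} and Borkar \cite{borkar24}. They show that the slow iterate follows a differential inclusion, obtained by convexifying its drift over the fast attractor or over the fast invariant measures. Convexification forgets which equilibrium the fast iterate occupies. As Section~\ref{sec:two} shows, it can fail to detect convergence even for gradient descent in the plane.

This paper extends the one-timescale theory to $N$ timescales, for systems whose faster levels are loop-free. The fast variables follow a branch of equilibria and may jump to another branch along orbits of the faster levels. We show that these flows with jumps determine the possible limit sets exactly, and we derive a necessary and sufficient condition for convergence. Necessity refers to the error model of \cite[Theorem 4]{DGB}, which allows any vanishing error in addition to martingale noise. The stability and convergence theorems of \cite{DGB} are recovered as the case of one equilibrium per level.

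Slow motion interrupted by fast jumps is a classical description of singularly perturbed ODEs with two timescales; see Takens \cite{takens}. Our no-loop argument is modelled on Morse decompositions \cite{conley}. Crisafulli and Teel \cite{CT} study two-timescale approximations of hybrid systems, in which jumps are part of the given dynamics. Here they emerge from a continuous drift. The main difficulty is that a jump at one level is an entire trajectory of the levels below it, and that jumps can accumulate at every level.

Section~\ref{sec:ass} gives the assumptions, Section~\ref{sec:main} the results and Section~\ref{sec:proof} their proofs. Section~\ref{sec:app} contains the applications, and Section~\ref{sec:conc} lists what remains open.

\section{Notations and Assumptions}\label{sec:ass}

Write $x=(x^{(1)},\dots,x^{(N)})\in\R^d$ with $x^{(i)}\in\R^{d_i}$, and $x^{>i}=(x^{(i+1)},\dots,x^{(N)})$. The norm $\|x\|$ is the largest Euclidean norm of a block. We study
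\begin{equation}\label{eq:sa}
x^{(i)}_{n+1}=x^{(i)}_n+\alpha^{(i)}_n\big(h^{(i)}(x_n)+M^{(i)}_{n+1}+\xi^{(i)}_n\big),\qquad 1\le i\le N.
\end{equation}
Let $D_n$ multiply block $i$ by $\alpha^{(i)}_n$, and let $R_n=1+\max_{m\le n}\|x_m\|$. The following are assumed throughout.
\begin{itemize}
\item[\textbf{(A:1)}] The field $h=(h^{(1)},\dots,h^{(N)})$ is continuous.
\item[\textbf{(A:2)}] For a filtration $\{\mathcal F_n\}$ to which $x_n$ and $M_n$ are adapted, $\mathbb E[M_{n+1}|\mathcal F_n]=0$ and $\mathbb E[\|M_{n+1}\|^2|\mathcal F_n]\le C(1+\|x_n\|^2)$. The errors satisfy $\xi_n/R_n\to0$ a.s.
\item[\textbf{(A:3)}] The step sizes are deterministic and positive, with $\sum_n\alpha^{(i)}_n=\infty$ and $\sum_n(\alpha^{(i)}_n)^2<\infty$ for all $i$, and $\alpha^{(i+1)}_n/\alpha^{(i)}_n\to0$ for $i<N$.
\end{itemize}
A \emph{run} is a deterministic sequence with $y_{n+1}=y_n+D_n(h(y_n)+e_n)$ and $e_n\to0$. It is an instance of \eqref{eq:sa} with $M_n=0$. A sequence \emph{approaches} a compact set if its distance from that set tends to zero.

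\subsection{The 2-Timescale Case}\label{sec:two}

Two examples explain the definitions below. In both, $x$ is fast, $y$ is slow, and the fast equilibria form an S-shaped curve.

First take the van der Pol field $h=(x-x^3/3-y,\;x)$. The state can slide along the curve from $(2,-\frac23)$ to $(1,\frac23)$, jump along a fast orbit to $(-2,\frac23)$, slide to $(-1,-\frac23)$, and jump back to its starting point. This is a \emph{loop}, and it obstructs convergence.

Next take $h=-\nabla V$ with $V=x^4/4-x^2/2-xy+y^2/2$. For small $|y|$, the slow drift $x-y$ has opposite signs on the two outer branches. The convexified inclusion thus has a whole interval of rest points and does not yield convergence. But every slide and every jump lowers $V$. There is no loop, and our results show that bounded iterates converge.

\subsection{The $N$-Timescale Case}

Fix a compact set $K\subset\R^d$. Put $E_0=K$ and
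\[
E_i=\{x\in K:\ h^{(1)}(x)=0,\dots,h^{(i)}(x)=0\}.
\]
We define reachability relations $\to_i$ on $K$ by induction, with $\to_0$ being equality.

A function is \emph{regulated} if all its one-sided limits exist. It is then continuous off a countable set. A \emph{level-$i$ solution} is a regulated function $X:I\to K$, on a nondegenerate compact interval or a closed half-line, such that
\begin{enumerate}
\item[(i)] $X^{>i}$ is constant;
\item[(ii)] $X^{(i)}(t)-X^{(i)}(s)=\int_s^th^{(i)}(X(r))\,dr$ for all $s,t\in I$;
\item[(iii)] the one-sided limits of $X$ lie in $E_{i-1}$, and $X(t-)\to_{i-1}X(t)\to_{i-1}X(t+)$ wherever these limits are defined.
\end{enumerate}
In particular, level-$1$ solutions are the solutions in $K$ of the fastest ODE.

The relation $\to_i$ is the transitive closure of $\to_{i-1}$ together with the following \emph{level-$i$ steps}, in which $X$ is a level-$i$ solution:
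\begin{itemize}
\item from $X(a)$ to $X(b)$, if $I=[a,b]$;
\item from $X(a)$ to $e$, if $I=[a,\infty)$ and $e\in E_i$ is a limit point of $X$ at $+\infty$;
\item from $e$ to $X(b)$, if $I=(-\infty,b]$ and $e\in E_i$ is a limit point of $X$ at $-\infty$.
\end{itemize}
Note that $p\to_iq$ implies $p^{>i}=q^{>i}$. Level $i$ is \emph{loop-free} on $K$ if the following holds.
\begin{itemize}
\item[\textbf{(L.i)}]
(a) For each value of $x^{>i}$, only finitely many points of $E_i$ have that value.\\
(b) Every level-$i$ solution on a half-line has a limit point in $E_i$ at its infinite end.\\
(c) If $p\to_iq$ and $q\to_ip$, then $p=q$.
\end{itemize}
These notions are relative to $K$. Shrinking $K$ can only remove solutions and steps, so \textbf{(L.i)} passes to compact subsets.

An \emph{$\eps$-chain} from $p$ to $q$ is a list of level-$N$ solutions $X_1,\dots,X_m$, with $m\ge1$, each defined on a compact interval of length at least $1$. We require the gaps from $p$ to the start of $X_1$, from the end of each $X_l$ to the start of $X_{l+1}$, and from the end of $X_m$ to $q$ to be smaller than $\eps$. A nonempty compact set $L$ is \emph{chain transitive} if, for all $p,q\in L$ and $\eps>0$, there is an $\eps$-chain from $p$ to $q$ relative to $L$.

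For stability we use the scaled fields $h_c(x)=h(cx)/c$ of \cite{BM}.
\begin{itemize}
\item[\textbf{(S)}] The field $h$ is Lipschitz. Every locally uniform limit $g$ of $h_{c_k}$, with $c_k\to\infty$, satisfies \textbf{(L.1)}--\textbf{(L.N)} on the closed unit ball, and for $g$ there is no $q$ with $\|q\|=1$ and $0\to_Nq$.
\end{itemize}

\section{Main Results}\label{sec:main}

\begin{theorem}[Limit sets]\label{thm:limit}
Assume \textbf{(L.i)} on $K$ for $1\le i\le N-1$.
\begin{enumerate}
\item[(i)] Almost surely on the event that $x_n$ approaches $K$, its limit set is chain transitive.
\item[(ii)] Every chain transitive set $L\subset K$ is the limit set of a run, with the given step sizes and from any initial point.
\end{enumerate}
\end{theorem}

\begin{theorem}[Convergence]\label{thm:conv}
Assume \textbf{(L.i)} on $K$ for $1\le i\le N-1$.
\begin{enumerate}
\item[(i)] If \textbf{(L.N)} holds, then almost surely on the event that $x_n$ approaches $K$, it converges to a zero of $h$.
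\item[(ii)] If \textbf{(L.N)} fails and $E_N$ has finitely many connected components, then some run approaches $K$ and does not converge.
\end{enumerate}
\end{theorem}

For analytic fields, the assumptions on the faster levels are themselves characterized by convergence.

\begin{corollary}\label{cor:iff}
Let $h$ be real analytic and $K$ a closed ball. The following are equivalent.
\begin{enumerate}
\item[(i)] Conditions \textbf{(L.1)}--\textbf{(L.N)} hold on $K$.
\item[(ii)] For each $1\le i\le N$ and each frozen value of $x^{>i}$, every run of the first $i$ recursions that approaches the corresponding slice of $K$ converges.
\end{enumerate}
In particular, if (ii) holds for one choice of step sizes satisfying \textbf{(A:3)}, it holds for all.
\end{corollary}

\begin{theorem}[Stability]\label{thm:stab}
Under \textbf{(S)}, $\sup_n\|x_n\|<\infty$ a.s. If also $h$ satisfies \textbf{(L.1)}--\textbf{(L.N)} on every closed ball, then $x_n$ converges a.s.\ to a zero of $h$.
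\end{theorem}

Loop-freeness can often be checked without computing any solutions. Choose a set $\cA\subset\{1,\dots,N\}$ of levels that descend a common objective, such as actors. The other levels track a target, as critics and momentum variables do. Write $z=z(x)=(x^{(j)})_{j\in\cA}$. Let $V$ be real analytic near $K$ and depend only on $z$, and let $\nabla_iV$ be its gradient in block $i$. We ask the following for each $i$.
\begin{itemize}
\item[\textbf{(P:1)}] If $i\in\cA$, then at each point of $E_{i-1}$, either $\langle\nabla_iV,h^{(i)}\rangle<0$ or $\nabla_iV=h^{(i)}=0$.
\item[\textbf{(P:2)}] If $i\notin\cA$, then for each value of $(z,x^{>i})$ there is a locally Lipschitz field $g$ on $\R^{d_i}$, having a g.a.s.e., such that $h^{(i)}(x)=g(x^{(i)})$ at all $x\in E_{i-1}$ with that value.
\item[\textbf{(P:3)}] Once the blocks $x^{(j)}$ with $j\in\cA$ and $j>i$ are fixed, $z$ takes finitely many values on $E_i$.
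\end{itemize}

\begin{theorem}[Lyapunov test]\label{thm:lyap}
Conditions \textbf{(P:1)}--\textbf{(P:3)} imply \textbf{(L.1)}--\textbf{(L.N)} on $K$. Moreover, if $p\in E_N$, $p\to_Nq$ and $q\ne p$, then $V(q)<V(p)$.
\end{theorem}

The two kinds of level may be interleaved, and the equilibria may be degenerate.

\begin{remark}
Conditions (C.N.i) of \cite{DGB} ask that each reduced ODE have a g.a.s.e.\ that is Lipschitz in the slower variables. They give \textbf{(P:1)}--\textbf{(P:3)} on every ball, with $\cA=\emptyset$ and $V=0$. Conditions (B.N.i) of \cite{DGB} give the same for each scaling limit $g$, whose reduced fields are the fields $h^{(i)}_\infty$ there. As $g(0)=0$, the last sentence of Theorem~\ref{thm:lyap} gives \textbf{(S)}. Thus Theorem~\ref{thm:stab} contains the stability and convergence theorems of \cite{DGB}.
\end{remark}

\subsection{Applications of the General Theory}

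Section~\ref{sec:app} verifies \textbf{(P:1)}--\textbf{(P:3)} in two settings. Neither needs a genericity assumption.
\begin{enumerate}
\item \textbf{Hierarchical actor--critic.} Any number of ridge-regularized Gibbs actors, with arbitrary features and tabular critics, learn on separate timescales from independent samples. They converge without projection to a single stationary point of the regularized cost.
\item \textbf{Learning in games.} Logit actor--critic learners with separated rates converge to a single logit equilibrium in every finite potential game, with any number of players.
\end{enumerate}

\subsection{Proof Sketch of Theorems \ref{thm:limit}--\ref{thm:stab}}

\begin{enumerate}
\item \textbf{No loops gives compactness.} If the faster variables made unboundedly many large moves while the slower ones stood still, they would nearly return to an earlier position and trace a loop. Hence the number of moves is bounded. On the next clock, the iterates have pointwise limits, and these are solutions with jumps.
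\item \textbf{Compactness gives reachability.} A long segment of iterates splits, in the limit, into finitely many solutions joined at equilibria. This closes an induction on the level.
\item \textbf{Every solution can be followed.} A solution is approximated by finitely many straight slides and jumps, which need only small errors.
\item \textbf{Stability is reachability at infinity.} Rescaling unbounded iterates gives segments that lead from the origin to the unit sphere.
\end{enumerate}

\section{Proof of the Main Results}\label{sec:proof}

\subsection{Showing Convergence of Bounded Iterates (Theorems \ref{thm:limit}(i) and \ref{thm:conv}(i))}

\begin{lemma}\label{lem:noise}
The sequence $S_n=\sum_{m<n}D_mM_{m+1}/R_m$ converges a.s. Almost surely on the event that $x_n$ is bounded, there is a run $y_n$ with $y_n-x_n\to0$.
\end{lemma}

\begin{proof}
By \textbf{(A:2)} and \textbf{(A:3)}, $S_n$ is a martingale bounded in $L^2$. If the monotone sequence $R_n$ is bounded, Abel's test shows that $\sum_mD_mM_{m+1}$ converges. Put $y_n=x_n+\sum_{m\ge n}D_mM_{m+1}$. This is a run with $e_n=h(x_n)-h(y_n)+\xi_n$.
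\end{proof}

The rest of the argument is deterministic and uses three definitions.
\begin{itemize}
\item[\textbf{(D1)}] For $0<\eps\le1$, an \emph{$\eps$-curve} is a continuous piecewise linear curve $\varphi$ on a compact interval, staying within $\eps$ of $K$, with positive piecewise constant rates $a^{(1)},\dots,a^{(N)}$ such that, almost everywhere,
\[
a^{(j+1)}\le\eps a^{(j)}\quad(j<N),\qquad \|\dot\varphi^{(j)}-a^{(j)}h^{(j)}(\varphi)\|\le\eps a^{(j)}\quad(j\le N).
\]
Its $j$th \emph{clock} is $\tau_j=\int a^{(j)}dt$. Parametrizing by $\tau_i$ gives an $\eps$-curve with $a^{(i)}=1$.
\item[\textbf{(D2)}] An \emph{$i$-sequence} is a sequence of $\eps_k$-curves $\varphi_k$ such that $\eps_k\to0$ and the oscillation of $\varphi_k^{>i}$ tends to zero. It \emph{goes from $p$ to $q$} if its initial points tend to $p$ and its final points to $q$. Subsequences and subarcs of an $i$-sequence form $i$-sequences. An $i$-sequence whose $\tau_i$-lengths tend to zero is an $(i-1)$-sequence.
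\item[\textbf{(D3)}] A curve makes $r$ \emph{$\delta$-moves} if there are times $s_1<t_1\le\dots\le s_r<t_r$ with $\|\varphi(t_l)-\varphi(s_l)\|\ge\delta$ for every $l$.
\end{itemize}
We prove the following two statements by induction. Both are trivial for $i=0$.
\begin{itemize}
\item[$(\mathrm R_i)$] If an $i$-sequence goes from $p$ to $q$, then $p\to_iq$.
\item[$(\mathrm M_i)$] For every $i$-sequence and every $\delta>0$, the number of $\delta$-moves of $\varphi_k$ is bounded in $k$.
\end{itemize}

\begin{lemma}\label{lem:compact}
Assume $(\mathrm R_{i-1})$ and $(\mathrm M_{i-1})$. Let $\varphi_k$ be an $i$-sequence from $p$ to $q$, parametrized by $\tau_i$, with lengths $T_k\to T\in(0,\infty]$.
\begin{enumerate}
\item[(i)] If $T<\infty$, there is a level-$i$ solution on $[0,T]$ from $p$ to $q$.
\item[(ii)] If $T=\infty$ and the curves are placed on $[0,T_k]$, a subsequence converges pointwise to a level-$i$ solution on $[0,\infty)$. The same holds for $[-T_k,0]$ and $(-\infty,0]$.
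\end{enumerate}
\end{lemma}

\begin{proof}
In case (i), multiply all rates by $T/T_k$ and reparametrize. This changes $\eps_k$ by $o(1)$ and makes every length equal to $T$. By a diagonal argument, it suffices in both cases to find a pointwise limit that is a solution on a fixed compact interval $J$.

The number $r_k$ of $\delta$-moves of $\varphi_k$ in $J$ is bounded. Otherwise, pass to a subsequence with $r_k\to\infty$ and form $\lfloor\sqrt{r_k}\rfloor$ groups of $\lfloor\sqrt{r_k}\rfloor$ consecutive moves. One group occupies an interval of length at most $|J|/\lfloor\sqrt{r_k}\rfloor$. These subarcs form an $(i-1)$-sequence that violates $(\mathrm M_{i-1})$.

We now use a selection argument of Helly type (cf.\ \cite{frankova}). For each integer $m$, partition $J$ at the successive times at which $\varphi_k$ has moved a distance $1/m$ since the previous partition point. The number of points is bounded in $k$, and $\varphi_k$ oscillates by at most $2/m$ on each piece. Pass to a subsequence along which, for each $m$, the partition points converge. Let $Z$ be the countable set of all their limits, including the endpoints of $J$. Pass to a further subsequence that converges on $Z$ and on the rationals of $J$. Then
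\begin{equation}\label{eq:osc}
\text{for $t\notin Z$ and each $m$, $\varphi_k$ oscillates by at most $2/m$ on a fixed interval around $t$, for large $k$.}
\end{equation}
Such an interval contains a rational, so $\varphi_k(t)$ is Cauchy. Thus $\varphi_k\to X$ pointwise, with $X(t)\in K$. For each $m$, finitely many points cut $J$ into open intervals on which $X$ oscillates by at most $2/m$. Hence $X$ is regulated.

Property (i) of a solution is immediate, and property (ii) follows by dominated convergence. Suppose that $v=h^{(j)}(X(t))\ne0$ for some $t\notin Z$ and $j<i$. By \eqref{eq:osc}, there is an interval $U$ around $t$ on which, for large $k$,
\[
\langle\dot\varphi_k^{(j)},v\rangle\ge\tfrac12a^{(j)}_k\|v\|^2\ge\|v\|^2/(2\eps_k).
\]
Integrating over $U$ contradicts the boundedness of $\varphi_k$. So $X(t)\in E_{i-1}$ for $t\notin Z$, and all one-sided limits lie in the closed set $E_{i-1}$.

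Finally, let $s_l\uparrow t$ and choose increasing $k_l$ with $\|\varphi_{k_l}(s_l)-X(s_l)\|<1/l$. The restrictions of $\varphi_{k_l}$ to $[s_l,t]$ form an $(i-1)$-sequence from $X(t-)$ to $X(t)$. Hence $X(t-)\to_{i-1}X(t)$. In the same way, $X(t)\to_{i-1}X(t+)$.
\end{proof}

\begin{lemma}\label{lem:reach}
Conditions \textbf{(L.1)}--\textbf{(L.i)} imply $(\mathrm R_i)$ and $(\mathrm M_i)$.
\end{lemma}

\begin{proof}
Assume both statements for $i-1$. By $(\mathrm R_{i-1})$ and Lemma~\ref{lem:compact}(i), the conclusion of $(\mathrm R_i)$ holds whenever the $\tau_i$-lengths have a bounded subsequence. Now take any $i$-sequence from $p$ to $q$. Let $F$ be the finite set of $e\in E_i$ with $e^{>i}=q^{>i}$. We need two facts.

\emph{(1) If an $i$-sequence goes from $p'$ to $q$, then either $p'\to_iq$, or there is $e\in F$ such that $p'\to_ie$ and an $i$-sequence goes from $e$ to $q$.}

We may assume that the lengths tend to infinity. Lemma~\ref{lem:compact}(ii) gives a limit solution $X$ on $[0,\infty)$ with $X(0)=p'$. By \textbf{(L.i)}(b), $X(t_l)\to e\in F$ for some $t_l\to\infty$, so $p'\to_ie$. Choose increasing $k_l$ with $\varphi_{k_l}(t_l)\to e$, and keep the arcs after time $t_l$.

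\emph{(2) If an $i$-sequence goes from $e\in F$ to $q\ne e$, then there is $p'\ne e$ such that $e\to_ip'$ and an $i$-sequence goes from $p'$ to $q$.}

Take a closed ball around $e$ that contains neither $q$ nor any other point of $F$. Cut each curve when it first reaches the boundary, and pass to a subsequence along which the cut points tend to some $p'$. The final arcs go from $p'$ to $q$. If the lengths of the initial arcs have a bounded subsequence, then $e\to_ip'$. Otherwise Lemma~\ref{lem:compact}(ii) gives a solution on $(-\infty,0]$ that stays in the ball and ends at $p'$. It has a limit point in $F$ at $-\infty$, which must be $e$. Again $e\to_ip'$.

If $p\to_iq$ failed, we could alternate (1) and (2) forever. This would give $p\to_ie_1\to_ip_1\to_ie_2\to_i\cdots$ with $e_l\in F$ and $p_l\ne e_l$. Some $e_l$ must recur, contradicting \textbf{(L.i)}(c). This proves $(\mathrm R_i)$.

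Suppose that the number of $\delta$-moves of an $i$-sequence is unbounded. By the pigeonhole principle, along a subsequence we can choose two moves of $\varphi_k$ whose starting points are $o(1)$ apart. Passing to a further subsequence, the earlier move goes from some $p$ to some $q$ with $\|p-q\|\ge\delta$. The arcs between the two moves go from $q$ to $p$. By $(\mathrm R_i)$, this contradicts \textbf{(L.i)}(c).
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:conv}(i) and \ref{thm:limit}(i)]
By Lemma~\ref{lem:noise}, it suffices to treat a run $y_n$ that approaches $K$. Replace $K$ by the limit set $L$ of the run, which preserves the hypotheses. Interpolate $y_n$ linearly, with $a^{(j)}=\alpha^{(j)}_n$ on $[n,n+1)$. The increments tend to zero and $h$ is uniformly continuous on bounded sets. Hence any sequence of arcs whose starting times tend to infinity is an $N$-sequence, after dropping finitely many terms.

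For $p,q\in L$ there are such sequences from $p$ to $q$ and from $q$ to $p$. Under \textbf{(L.N)}, Lemma~\ref{lem:reach} gives $p\to_Nq\to_Np$, so $p=q$. Thus the run converges. Its limit is a zero of $h$, because $\sum_n\alpha^{(j)}_n=\infty$ for each $j$.

Without \textbf{(L.N)}, we still have $(\mathrm R_{N-1})$ and $(\mathrm M_{N-1})$. Fix $\eps>0$. Every sufficiently late arc with $\tau_N$-length in $[1,2]$ has its endpoints within $\eps/3$ of those of a level-$N$ solution of length at least $1$. Indeed, a sequence of exceptions would contradict Lemma~\ref{lem:compact}(i). Take a late arc of $\tau_N$-length at least $1$ that starts within $\eps/3$ of $p$ and ends within $\eps/3$ of $q$. Dividing it into arcs with lengths in $[1,2]$ yields an $\eps$-chain from $p$ to $q$.
\end{proof}

\subsection{Showing the Converse (Theorems \ref{thm:limit}(ii) and \ref{thm:conv}(ii))}

We first allow small additive corrections $\kappa_k$, and remove them afterwards. An \emph{$\eps$-path} from $p$ to $q$ starting at time $n$ is a sequence $w_n=p,\dots,w_m=q$ that stays within $\eps$ of $K$ and satisfies
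\[
w_{k+1}=w_k+D_k(h(w_k)+e_k)+\kappa_k,\qquad\|e_k\|\le\eps,\qquad\sum_k\|\kappa_k\|\le\eps .
\]
Its \emph{$i$-duration} is $\sum_{k=n}^{m-1}\alpha^{(i)}_k$. We say that $p$ is \emph{$\eps$-joined} to $q$ if such a path exists for all large $n$. Points of $K$ less than $\eps$ apart are $\eps$-joined in one step.

\begin{lemma}\label{lem:follow}
If $p\to_iq$, then $p$ is $\eps$-joined to $q$ for every $\eps>0$. If a level-$i$ solution on $[a,b]$ leads from $p$ to $q$, the paths can be given $i$-duration at least $b-a$.
\end{lemma}

\begin{proof}
We use induction on $i$, the case $i=0$ being trivial. Paths can be concatenated, and a solution on a half-line can be cut off close to a given limit point. So it suffices to treat a solution $X$ on $[a,b]$.

Let $\omega$ be the modulus of continuity of $h$ on the $1$-neighbourhood of $K$. Choose $\eta<\min(\eps,1)$ with $\omega(\eta)<\eps/2$. Since $X$ is regulated, there is a finite partition of $[a,b]$ such that $X$ oscillates by at most $\eta$ on each open piece. By induction, the finitely many jumps at the partition points can be followed with any prescribed accuracy.

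For a piece $(s,t)$, let $v=(X(t-)-X(s+))/(t-s)$. Starting at time $n$, put
\[
w_k=X(s+)+\Big(\sum_{l=n}^{k-1}\alpha^{(i)}_l\Big)v
\]
while the sum is below $t-s$, and put $w_m=X(t-)$ when it first reaches or exceeds $t-s$. The overshoot needs a correction that is $o(1)$ as $n\to\infty$. The remaining terms are chosen block by block.
\begin{itemize}
\item For $j<i$, take $e^{(j)}_k=(\alpha^{(i)}_k/\alpha^{(j)}_k)v^{(j)}-h^{(j)}(w_k)$. Its norm is at most $\omega(\eta)+o(1)$, as $X(s+)\in E_{i-1}$.
\item For $j=i$, take $e^{(i)}_k=v^{(i)}-h^{(i)}(w_k)$. Its norm is at most $2\omega(\eta)$, as $v^{(i)}$ is the mean of $h^{(i)}(X)$ over $(s,t)$.
\item For $j>i$, we have $v^{(j)}=0$. Take $e^{(j)}_k=0$ and $\kappa^{(j)}_k=-\alpha^{(j)}_kh^{(j)}(w_k)$. These corrections total $o(1)$, since the $i$-duration is bounded.
\end{itemize}
Concatenating the pieces and the jumps proves the claim.
\end{proof}

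\begin{lemma}\label{lem:concat}
Let $p\in K$. Suppose that for each $k\ge1$ there is a finite list of at least two points, beginning and ending with $p$, in which each point is $(1/k)$-joined to the next by paths of $N$-duration at least $1$. Then these paths can be concatenated into a sequence $w_n$ that traverses every list, and from any initial point there is a run $y_n$ with $y_n-w_n\to0$. This run approaches $K$.
\end{lemma}

\begin{proof}
Begin at a time that is late enough for the first list, and after which $\alpha^{(N)}_n\le1$. Traverse list $k$ at least once, and repeat it until the time is late enough for list $k+1$. This gives $w_n$, with $e_n\to0$.

Starting from zero, define $u_{n+1}=(1-\alpha^{(N)}_n)u_n+\kappa_n$. If $\|u\|=b$ at the start of a path of list $k$, then $\|u\|\le b+1/k$ along the path, and $\|u\|\le\mathrm e^{-1}b+1/k$ at its end. Hence $u_n\to0$. The sequence $y_n=w_n-u_n$ satisfies
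\[
y_{n+1}=y_n+D_n\big(h(w_n)+e_n+\alpha^{(N)}_nD_n^{-1}u_n\big).
\]
The matrices $\alpha^{(N)}_nD_n^{-1}$ are bounded and $h(w_n)-h(y_n)\to0$, so the errors tend to zero. Since each $D_n$ is invertible, the finitely many earlier errors can be chosen to match any initial point.
\end{proof}

By Lemma~\ref{lem:follow}, an $\eps$-chain from $p$ to $q$ gives a list from $p$ to $q$ whose consecutive points are $3\eps$-joined with $N$-duration at least $1$. Its intermediate points are the ends of $X_1,\dots,X_{m-1}$.

\begin{proof}[Proof of Theorem \ref{thm:limit}(ii)]
Work relative to $L$ and fix $p\in L$. For each $k$, use $1/(3k)$-chains to go from $p$ through all points of a finite $(1/k)$-net of $L$ and back. The run in Lemma~\ref{lem:concat} has limit set $L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}(ii)]
By Lemma~\ref{lem:concat}, it suffices to find $p\ne q$ with $\eps$-chains in both directions for every $\eps>0$.

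If (a) fails, some connected component of $E_N$ contains two distinct points. They are linked by chains of constant solutions.

If (b) fails, the offending solution has no limit at its infinite end, since a limit would lie in $E_N$ by properties (ii) and (iii). So it has two distinct limit points, and its own arcs supply the chains.

If (c) fails, let $p\to_Nq\to_Np$ with $p\ne q$. This loop contains a level-$N$ step, because $\to_{N-1}$ has no loops. Travel around the loop several times and then on to $q$. Truncate each half-line to an interval of length at least $1$, at a point less than $\eps$ from the associated equilibrium $e$. Insert a constant solution of length $1$ at $e$. Between the resulting gaps, the finite solutions and $\to_{N-1}$ steps combine into single level-$N$ solutions, each of length at least $1$. If there are no gaps, enough turns around the loop give length at least $1$. We obtain an $\eps$-chain from $p$ to $q$, and likewise from $q$ to $p$.
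\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Solutions and steps of level at most $i$ preserve $x^{>i}$. So \textbf{(L.1)}--\textbf{(L.i)} hold on $K$ exactly when they hold for the first $i$ recursions on every slice. Theorem~\ref{thm:conv}(i) now shows that (i) implies (ii). Conversely, let $i$ be the first level that is not loop-free, and take a slice on which it fails. That slice of $E_i$ is compact and semianalytic, so it has finitely many components \cite{loj}. Theorem~\ref{thm:conv}(ii) applies.
\end{proof}

\subsection{Showing Stability of the Recursions (Theorem \ref{thm:stab})}

The use of a running maximum follows \cite{LB,MCLZ}. Fix a sample path on which $S_n$ converges and $\xi_n/R_n\to0$, and suppose that $R_n\to\infty$. Put $c_k=kR_k$, and let $b_k>k$ be the first $n$ with $\|x_n\|>c_k$. For $k\le n\le b_k$, define
\[
u_n=\frac1{c_k}\sum_{m=k}^{n-1}D_mM_{m+1}=\sum_{m=k}^{n-1}\frac{R_m}{c_k}(S_{m+1}-S_m),\qquad y_n=\frac{x_n}{c_k}-u_n .
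\]
The weights $R_m/c_k$ are nondecreasing and at most $2$. Summation by parts gives $\|u_n\|\le2\sup_{l,m\ge k}\|S_l-S_m\|$, which tends to zero with $k$. For $k\le n<b_k$, we have $\|x_n/c_k\|\le1$ and
\[
y_{n+1}=y_n+D_n\big(h_{c_k}(x_n/c_k)+\xi_n/c_k\big),\qquad\|\xi_n\|/c_k\le2\|\xi_n\|/R_n .
\]
By the Arzel\`a--Ascoli theorem, $h_{c_k}\to g$ locally uniformly along a subsequence. The increments of $y_n$ are uniformly $o(1)$. So the interpolated segments form an $N$-sequence for $g$, relative to the closed unit ball. Along a further subsequence, it goes from $0$ to a point $q$ with $\|q\|=1$. Lemma~\ref{lem:reach} gives $0\to_Nq$, contradicting \textbf{(S)}.

The second assertion follows from Theorem~\ref{thm:conv}(i), applied to balls of integer radius. \qed

\subsection{Showing Loop-Freeness from a Lyapunov Function (Theorem \ref{thm:lyap})}

The fast part of a solution is only known to be regulated, so the ordinary chain rule does not apply. The next lemma replaces it. Its use of a decomposition into manifolds is in the spirit of \cite{DDKL}.

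\begin{lemma}\label{lem:env}
Let $V(u,y)$ be real analytic on an open set $O$. Let $X=(u,y)$ be a regulated function from $[a,b]$ to a compact subset of $O$, with $y$ Lipschitz. Suppose that $\nabla_uV(X(t))=0$ for all but countably many $t$, and that $V(X(t-))\ge V(X(t))\ge V(X(t+))$ wherever defined. Then
\[
V(X(b))-V(X(a))\le\int_a^b\langle\nabla_yV(X(t)),\dot y(t)\rangle\,dt .
\]
\end{lemma}

\begin{proof}
Let $\Sigma=\{\nabla_uV=0\}$ and $\Pi(u,y)=y$. We first cover $\Sigma$ by countably many submanifolds contained in $\Sigma$, on each of which $\Pi$ has constant rank. We do this for $\Sigma\cap M$, where $M$ is any connected analytic submanifold of $O$, by induction on $\dim M$. Dimension zero is trivial. If $M\subset\Sigma$, the open part of $M$ on which $\Pi|_M$ has maximal rank is one piece, and the rest lies locally in the zero set of a nonzero analytic function on $M$. If $M\not\subset\Sigma$, all of $\Sigma\cap M$ lies in such a zero set. In a chart, the zero set of a nonzero analytic function $G$ is covered by the countably many hypersurfaces $\{\partial^\beta G=0,\ \nabla\partial^\beta G\ne0\}$. The induction hypothesis applies to their components.

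By the rank theorem, we may refine the cover so that, for each piece $M$, the set $\Pi(M)$ is a submanifold and $\Pi:M\to\Pi(M)$ is a submersion with connected fibres. On $M$ we have $dV=\langle\nabla_yV,dy\rangle$. Hence $V=c\circ\Pi$ on $M$ for a $C^1$ function $c$. For $x\in M$, the differential of $c$ at $\Pi(x)$ agrees with $\nabla_yV(x)$ on vectors tangent to $\Pi(M)$. After a further refinement, $c$ extends to a Lipschitz $C^1$ function on the whole space.

Put $I(t)=\int_a^t\langle\nabla_yV(X),\dot y\rangle$ and $f=V\circ X-I$. On the Borel set $T_M=\{t:X(t)\in M\}$, the function $f$ agrees with the Lipschitz function $c\circ y-I$. Almost every $t\in T_M$ is an accumulation point of $T_M$ at which $y$ is differentiable, and then $\dot y(t)$ is tangent to $\Pi(M)$. So $(c\circ y-I)'=0$ almost everywhere on $T_M$, and $f(T_M)$ has measure zero. The sets $T_M$ cover all but countably many times. Therefore $f([a,b])$ has measure zero.

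Suppose that $f(a)<r<f(b)$, and let $t=\inf\{s:f(s)>r\}$. As $f$ has no upward jumps, $f(t)\le r$. Then $t<b$ and $f(t)\ge f(t+)\ge r$. So $f$ takes every value between $f(a)$ and $f(b)$, which is impossible. Hence $f(b)\le f(a)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lyap}]
First observe that
\begin{equation}\label{eq:unique}
\text{a point of $E_i$ is determined by $z$ and $x^{>i}$.}
\end{equation}
Indeed, $x^{(i)}$ is either a block of $z$ or the unique zero of the field in \textbf{(P:2)}, and the claim follows by induction on $i$. With \textbf{(P:3)}, this gives \textbf{(L.i)}(a). Also, $\nabla_jV=0$ on $E_i$ for all $j\le i$, by \textbf{(P:1)}.

We prove the rest of \textbf{(L.i)} by induction, together with two statements that are trivial for $i=0$.
\begin{itemize}
\item[$(\mathrm a_i)$] If $p\to_iq$, then $V(q)<V(p)$ or $z(q)=z(p)$.
\item[$(\mathrm b_i)$] If $p\in E_i$, $p\to_iq$ and $z(q)=z(p)$, then $q=p$.
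\end{itemize}
For $i=N$, these give the last sentence of the theorem.

\emph{Step 1: descent.} Let $X$ be a level-$i$ solution. By $(\mathrm a_{i-1})$, its jumps do not raise $V$. Lemma~\ref{lem:env}, with $u$ the first $i-1$ blocks, gives
\begin{equation}\label{eq:descent}
V(X(t))-V(X(s))\le\int_s^t\langle\nabla_iV,h^{(i)}\rangle(X(r))\,dr\le0\qquad(s<t).
\end{equation}
Suppose that $V\circ X$ is constant on $[s,t]$. Then $z\circ X$ is continuous there, by $(\mathrm a_{i-1})$. If $i\in\cA$, then \eqref{eq:descent} and \textbf{(P:1)} force $X^{(i)}$ to be constant. So all blocks of $z$ with index at least $i$ are constant. By \textbf{(P:3)} for $i-1$, which is trivial when $i=1$, the function $z\circ X$ takes finitely many values off a countable set. Being continuous, it is constant on $[s,t]$. Thus every level-$i$ step either lowers $V$ or keeps $z$ constant along its whole solution. This proves $(\mathrm a_i)$.

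\emph{Step 2: limit points.} Let $X$ be defined on a half-line. If $i\in\cA$, the integrand in \eqref{eq:descent} is integrable. It therefore tends to zero along some continuity times of $X$ that tend to the infinite end. By \textbf{(P:1)}, this gives a limit point in $E_i$.

If $i\notin\cA$, then $z\circ X$ takes finitely many values off a countable set, as in Step 1. So the monotone function $V\circ X$ is constant near the infinite end, and hence so is $z\circ X$. There $X^{(i)}$ is a bounded solution of the ODE in \textbf{(P:2)}. It tends to the equilibrium on a forward half-line. It equals the equilibrium on a backward half-line, since a g.a.s.e.\ attracts compact sets uniformly. Either way, \textbf{(L.i)}(b) follows.

\emph{Step 3: no loops.} Let $p_0,\dots,p_m$ be linked by $\to_{i-1}$ steps and level-$i$ steps, with $z(p_m)=z(p_0)$. Assume that $p_0\in E_i$ or $p_m=p_0$. We show that all $p_l$ coincide, which proves both $(\mathrm b_i)$ and \textbf{(L.i)}(c). By Step 1, $z$ is constant along every step.

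The block $x^{(i)}$ is also the same at every $p_l$. This is clear if $i\in\cA$. Otherwise, the ODE in \textbf{(P:2)} has a Lyapunov function $W$ that is uniquely minimized at its equilibrium and strictly decreases along other solutions \cite[Theorem 4.17]{khalil}. Each step leaves $x^{(i)}$ unchanged or strictly lowers $W$. The latter is impossible if the list is closed or starts at the minimum.

Every level-$i$ step in the list ends in $E_{i-1}$. Indeed, it ends either in $E_i$ or at a value $X(b)$, and $X(b)=X(b-)$ by $(\mathrm b_{i-1})$. It follows that $p_l\in E_{i-1}$ implies $p_{l+1}=p_l$: use \eqref{eq:unique} for a level-$i$ step, and $(\mathrm b_{i-1})$ for a $\to_{i-1}$ step. This settles the case $p_0\in E_i$, and the case of a closed list that contains a level-$i$ step. Any other closed list is constant, because $\to_{i-1}$ has no loops.
\end{proof}

\begin{remark}
Condition \textbf{(P:3)} cannot be dropped. Take $V=xy+y^2/2$ and $h=-\nabla V$. The origin is the only critical point, and with one timescale every bounded run converges to it. Now let $x$ be fast and $y$ slow. The segment $K=[-1,1]\times\{0\}$ consists of fast equilibria. An $\eps$-path can sweep it at speed $\eps$ on the fast clock, holding $y$ fixed by corrections of total size $o(1)$, and then rest at the origin for $2$-duration at least $1$. By Lemma~\ref{lem:concat}, some run has the whole segment as its limit set.
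\end{remark}

\section{Application to Reinforcement Learning Algorithms}\label{sec:app}

Condition \textbf{(P:3)} must hold for \emph{every} value of the slower variables, including bifurcation values. For Gibbs policies, it follows from a theorem of Ax \cite[Theorem 3]{ax}, which we use in this form. If $r\ge1$ and $f_1,\dots,f_r\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})$ has transcendence degree at least $r+1$ over $\mathbb C$. The next lemma is a direct consequence, and we claim no novelty for it.

\begin{lemma}\label{lem:ax}
Let $\ell_1,\dots,\ell_m$ be linear forms on $\R^k$. Let $G:(0,\infty)^m\to\R^k$ be a rational map with nonvanishing denominators. Then $u=G(e^{\ell_1(u)},\dots,e^{\ell_m(u)})$ has finitely many solutions in each compact set.
\end{lemma}

\begin{proof}
Otherwise the solution set has a non-isolated point. By the curve selection lemma for analytic sets \cite{loj}, it contains a nonconstant analytic arc $u(t)$. Choose a basis $f_1,\dots,f_r$ of the $\mathbb Q$-span of the series $\ell_j(u(t))-\ell_j(u(0))$, scaled so that each of these series is an integer combination of the basis. Here $r\ge1$, since otherwise the equation makes $u$ constant. The field $\mathbb F=\mathbb C(e^{f_1},\dots,e^{f_r})$ contains every $e^{\ell_j(u(t))}$. By the equation, it contains the coordinates of $u(t)$, and hence every $f_l$. But its transcendence degree is at most $r$, contradicting Ax's theorem.
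\end{proof}

\subsection{Hierarchical Actor--Critic without Projection}

Consider a finite Markov decision process with cost $r(s,a)$, discount factor $\gamma\in(0,1)$, and an initial distribution $\nu$ of full support. An action $a=(a^1,\dots,a^m)$ is chosen by $m$ actors, each of which may observe the choices of those above it:
\[
\pi_z(a|s)=\prod_{j=1}^m\pi^j(a^j|s,a^{j+1},\dots,a^m),\qquad
\pi^j(a^j|s,a^{j+1},\dots,a^m)\propto\exp\big(\zeta^j(s,a^j,\dots,a^m)^\top z^j\big).
\]
The features $\zeta^j$ are arbitrary, so independent cooperating agents are included. Let $P_z$, $r_z$ and $v_z$ be the transition matrix, mean cost and value function of $\pi_z$. Put $J(z)=(1-\gamma)\nu^\top v_z$ and $d_z^\top=(1-\gamma)\nu^\top(I-\gamma P_z)^{-1}$.

As in the applications of \cite{DGB}, a fresh sample is drawn at each step. Given the past, $s_n\sim d_{z_n}$, $a_n\sim\pi_{z_n}(\cdot|s_n)$, and $s_n'$ is the next state. Let $\psi^j_n=\nabla_{z^j}\log\pi_{z_n}(a_n|s_n)$. Each actor has a tabular critic, and a ridge term $\mu>0$ replaces projection, as proposed in \cite{DGB}:
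\begin{align*}
\delta^j_n&=r(s_n,a_n)+\gamma v^j_n(s_n')-v^j_n(s_n),\\
v^j_{n+1}(s)&=v^j_n(s)+\beta^j_n\,\mathbf 1\{s_n=s\}\,\delta^j_n,\\
z^j_{n+1}&=z^j_n-\eta^j_n\big(\delta^j_n\psi^j_n+\mu z^j_n\big).
\end{align*}

\begin{theorem}\label{thm:ac}
Suppose that the $2m$ step-size sequences satisfy \textbf{(A:3)} in some order, with $\eta^j_n/\beta^j_n\to0$ for each $j$. From any deterministic initial condition, the iterates are bounded. Almost surely, $z_n$ converges to a point $z_*$ with $\nabla J(z_*)+\mu z_*=0$, and $v^j_n\to v_{z_*}$ for each $j$.
\end{theorem}

\begin{proof}
Once $\beta^j_n\le1$, the quantity $\max\{\|v^j_n\|_\infty,\|r\|_\infty/(1-\gamma)\}$ cannot increase. The scores $\psi^j_n$ are bounded, so $\|\delta^j_n\psi^j_n\|\le B$ for a constant $B$. Once $\mu\eta^j_n\le1$, the quantity $\max\{\|z^j_n\|,B/\mu\}$ cannot increase either. Hence the iterates stay in a deterministic ball $K$, and \textbf{(A:1)} and \textbf{(A:2)} hold.

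Let $\cA$ consist of the actor levels, and let $V=J(z)+\frac\mu2\sum_j\|z^j\|^2$. The drift of critic $j$ is $\operatorname{diag}(d_z)(r_z+\gamma P_zv^j-v^j)$. Its matrix is strictly diagonally dominant with negative diagonal, so $v_z$ is its g.a.s.e. This gives \textbf{(P:2)}.

If level $i$ is actor $j$, then its critic is faster, so $v^j=v_z$ on $E_{i-1}$. By the policy gradient theorem \cite{SMSM}, the mean of $\delta^j\psi^j$ is then $\nabla_{z^j}J$. Thus $h^{(i)}=-\nabla_iV$ on $E_{i-1}$, which gives \textbf{(P:1)}.

Let $u$ collect the actors among the first $i$ levels, and freeze the other actors. On $E_i$ we have $u=-\nabla_uJ/\mu$. The function $J$ is rational in the Gibbs weights $\exp(\zeta^j(\cdot)^\top z^j)$, with denominators that do not vanish at positive weights. By the chain rule, so is $\nabla_uJ$. Lemma~\ref{lem:ax} gives \textbf{(P:3)}. Theorems~\ref{thm:lyap} and~\ref{thm:conv}(i) complete the proof.
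\end{proof}

\begin{remark}
Momentum can be added to any actor. Replace $\delta^j_n\psi^j_n$ in its update by $w^j_n$, where $w^j_{n+1}=w^j_n+\varrho^j_n(\delta^j_n\psi^j_n-w^j_n)$. Assume that $\eta^j_n/\varrho^j_n\to0$ and that \textbf{(A:3)} still holds in some order. The new variable is bounded. It satisfies \textbf{(P:2)}, since at its level $v^j$ is either frozen or equal to $v_z$. The rest of the proof is unchanged.
\end{remark}

\subsection{Learning at Different Rates in Potential Games}

Consider a finite $m$-player game with payoffs $U^j$ and a potential $\Phi$. This means that $U^j-\Phi$ does not depend on the action of player $j$. Partnership games are the case $U^j=\Phi$. Extend these functions multilinearly to mixed strategies. For a temperature $\theta_j>0$, let $\sigma^j(Q)(a)\propto\exp(Q(a)/\theta_j)$. A \emph{logit equilibrium} is a profile with $\pi^j=\sigma^j(U^j(\cdot,\pi^{-j}))$ for every $j$.

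We use an actor--critic scheme of the kind studied in \cite{LC}. The players draw $a^j_n\sim\pi^j_n$ independently. Each observes only its own payoff, and updates
\begin{align*}
Q^j_{n+1}(a)&=Q^j_n(a)+\beta^j_n\,\mathbf 1\{a^j_n=a\}\big(U^j(a_n)-Q^j_n(a)\big),\\
\pi^j_{n+1}&=\pi^j_n+\eta^j_n\big(\sigma^j(Q^j_n)-\pi^j_n\big).
\end{align*}

\begin{theorem}\label{thm:game}
Suppose that the $2m$ step-size sequences lie in $(0,1]$ and satisfy \textbf{(A:3)} in some order, with $\eta^j_n/\beta^j_n\to0$ for each $j$. Let the initial values be deterministic, with strategies of full support. Then, in every finite potential game and at all positive temperatures, $\pi_n$ converges a.s.\ to a logit equilibrium.
\end{theorem}

\begin{proof}
The updates are convex combinations. So $Q_n$ is bounded, and all strategy probabilities stay above a positive constant. Use affine coordinates on the simplices, and let $K$ be the compact set defined by these bounds. Let $\cA$ consist of the strategy levels. Following \cite{HS}, put
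\[
V(\pi)=-\Phi(\pi)+\sum_j\theta_j\sum_a\pi^j(a)\log\pi^j(a).
\]
This function is analytic near $K$. The drift of $Q^j(a)$ is $\pi^j(a)(U^j(a,\pi^{-j})-Q^j(a))$, which gives \textbf{(P:2)}.

If level $i$ is the strategy of player $j$, its drift on $E_{i-1}$ is $b-\pi^j$, where $b=\sigma^j(U^j(\cdot,\pi^{-j}))$. The derivative of $V$ in a direction $w$ tangent to that player's simplex is
\[
\theta_j\sum_aw(a)\big(\log\pi^j(a)-\log b(a)\big).
\]
For $w=b-\pi^j$ this is negative unless $b=\pi^j$, in which case it vanishes for all $w$. This gives \textbf{(P:1)}.

Finally, let $u$ collect $Q^j/\theta_j$ for the players whose strategies are among the first $i$ levels, and freeze the other strategies. On $E_i$, each unfrozen strategy is rational in the exponentials of $u$, and $u^j(a)=U^j(a,\pi^{-j})/\theta_j$. Lemma~\ref{lem:ax} gives \textbf{(P:3)}. By Theorems~\ref{thm:lyap} and~\ref{thm:conv}(i), the iterates converge to a zero of the drift, whose strategy part is a logit equilibrium.
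\end{proof}

\section{Conclusions}\label{sec:conc}

When the faster levels are loop-free, a nested flow with jumps determines exactly which limit sets bounded iterates can have under vanishing errors. This gives a convergence criterion that is independent of the separated step sizes and covers algorithms with several nonconvex levels.

Several questions remain. Our converse uses specially chosen errors. With nondegenerate martingale noise alone, loops through unstable branches may be avoided, and we have not characterized convergence in that model. Condition \textbf{(S)} is only shown to be sufficient for stability. Fast levels with periodic orbits or continua of equilibria lie outside Theorem~\ref{thm:limit}. Finally, Theorem~\ref{thm:ac} gives a stationary point, which need not be optimal, and it does not cover approximate critics or sampling along a single trajectory.

\end{document}
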